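# On the Convexity of Reachable Sets Attainable with Polyhedral Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how convex the reachable set of the system $x'\in Ax+\mathcal U$ in $\mathbb R^n$, $n\geqslant 2$, can be made by choosing a polytope $\mathcal U$ with at least two vertices. Convexity is measured by the Hölder exponent of the supporting element. Exponent $1$ means strong convexity, and box constraints never give more than $1/(n-1)$. We prove that the best exponent equals $1$, equals $1/2$, or does not exist, and we determine the case from the Jordan form of $A$. In the first two cases the polytopes attaining it are dense among convex compact sets. Suppose, further, that every real eigenvalue of $A$ is simple and is not the real part of another eigenvalue. Then a convex body of class $C^2_+$ can be approximated at the optimal rate by polytopes whose reachable sets, on a fixed time interval, are strongly convex with a radius independent of the number of vertices.

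*Keywords*: reachable set, strong convexity, supporting element, polytope, switching function, gradient projection method

## 1. INTRODUCTION

We work in $\mathbb R^n$, $n\geqslant2$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and unit sphere $\mathcal S_1$. For a convex compact set $\mathcal N$, write $s(p,\mathcal N)$ for the maximum of $(p,x)$ over $x\in\mathcal N$ and $\mathcal N(p)$ for the set of maximizers. We write $\mathcal N\in H^\alpha$, $0<\alpha\leqslant1$, if $\mathcal N(p)$ is a single point (the supporting element) for every $p\in\mathcal S_1$ and
$$\|\mathcal N(p)-\mathcal N(q)\|\leqslant R\|p-q\|^\alpha,\qquad p,q\in\mathcal S_1, \tag{1}$$
for some $R>0$. For $\alpha=1$, condition (1) is equivalent to strong convexity with radius $R$, that is, to $\mathcal N$ being an intersection of closed balls of radius $R$ [2].

Consider the system $x'\in Ax+\mathcal U$, $x(0)=0$, with a convex compact control set $\mathcal U$, and put $B=A^\top$. Its reachable set satisfies
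$$\mathcal R_{\mathcal U}(t)=\int_0^te^{As}\mathcal U\,ds,\qquad \mathcal R_{\mathcal U}(t)(p)=\int_0^te^{As}\,\mathcal U(e^{Bs}p)\,ds, \tag{2}$$
where the integrals are Aumann integrals. We omit the index $\mathcal U$ when it is clear.

Balashov, Biglov and Tremba [1] reduced several distance and inclusion problems for $\mathcal R(t)$ to the minimization of a supporting function on $\mathcal S_1$. They proved linear convergence of the gradient projection method under strong convexity assumptions. They also showed that these assumptions can fail: if $A$ is a Jordan block of size three and $\mathcal U$ is a suitable segment, the supporting element has a square root singularity. It is natural to ask whether the segment or the matrix is responsible. We therefore fix $A$ and let the polytope $\mathcal U$ vary. All polytopes are assumed to have at least two vertices.

**Problem (Q1).** Which exponents $\alpha$ does the matrix $A$ rule out for every polytope?

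**Problem (Q2).** Are the remaining exponents attained? Can the polytope be chosen close to a given control set?

**Problem (Q3).** Can the radius of strong convexity stay bounded as the polytopes converge to a smooth body?

Earlier work estimates the convexity of $\mathcal R(t)$ for a given control set. In [2], it was proved that integration preserves strong convexity, which covers strongly convex $\mathcal U$. Veliov [3] obtained local convexity estimates for integrals of polyhedral mappings. Balashov [4] gave sufficient conditions for strong convexity of $\mathcal R(t)$, a property that is typical for $n=2$. For normal systems with box constraints, Colombo and Nguyen [5, Theorem 3.3] proved that $(p,y-x)\leqslant-\gamma\|y-x\|^n$ for $p\in\mathcal S_1$, $x=\mathcal R(t)(p)$ and $y\in\mathcal R(t)$, and showed that the power $n$ is optimal. Their inequality gives $\mathcal R(t)\in H^{1/(n-1)}$. We do not know of earlier work on the best exponent over all polytopes.

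We solve (Q1) and (Q2) for all matrices, and (Q3) for an open dense set of matrices. In particular, whenever some polytope gives a strictly convex reachable set, a dense family of polytopes gives the exponent $1/2$, in any dimension. The polytopes that we construct have nonempty interior.

The construction uses two classical ideas. Moving vertices one at a time to gain transversality comes from Thurston's jiggling lemma for triangulations [6] (see also [7]). Surrounding an equilibrium by a set whose boundary is touched by trajectories only from outside comes from the theory of isolating blocks [8]. Here the subdivision must be the normal fan of a polytope, the vector field may have zeros, and (Q3) requires estimates that are uniform in the mesh size.

### 1.1. Notation and Auxiliary Results

Denote the Hausdorff distance by $h(\cdot,\cdot)$ and the distance from a point to a set by $\operatorname{dist}(\cdot,\cdot)$, with $\operatorname{dist}(x,\emptyset)=\infty$. The letters $c,C$ denote positive constants that may change from line to line.

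A convex body $\mathcal K$ is *of class $C^2_+$* if its supporting function is $C^2$ outside the origin and its Hessian at each $p\in\mathcal S_1$ is positive definite on $p^\perp$. Finite sums of nondegenerate ellipsoids are examples. Such bodies are dense among convex compact sets [9, Section 3.4].

For an invertible matrix $G$ we have $(G\mathcal N)(p)=G\,\mathcal N(G^\top p)$. Hence a linear change of variables preserves the classes $C^2_+$ and $H^\alpha$, and changes $R$ in (1) by at most a factor depending on $G$.

Let $V$ be a finite set, $\mathcal U=\operatorname{co}V$ and $V(p)=V\cap\mathcal U(p)$. A *tie* is a triple $(p,u,w)$ with $p\in\mathcal S_1$, $u,w\in V(p)$ and $u\neq w$. We say that $V$ *has order $k$* if, for every tie, the switching function
$$g_{puw}(s)=(e^{Bs}p,\,u-w)$$
has a zero of multiplicity at most $k$ at $s=0$. Zeros at which $u$ and $w$ are not maximizers are not restricted. The first lemma is a version of the standard switching function argument, cf. [3, 5].

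**Lemma 1.** *If $V$ has order $k\in\{1,2\}$, then $\mathcal R(t)\in H^{1/k}$ for all $t>0$.*

The second lemma will be used to remove tangencies between a vector field and the boundary of a normal cone.

**Lemma 2.** *Let $Y$ be a smooth vector field on $\mathbb R^{n-1}$ and $\Phi(\xi)=(Y(\xi),\xi)$. Let $\Gamma$ be a compact subset of the unit sphere on which $(\Phi',Y)>0$. There exist $\gamma,C_0>0$ such that for every sufficiently small $\theta>0$ there is a closed set $F\subset\mathbb R^{n-1}$ with the following properties.*

(a) *The complement of $F$ lies in $\{1/2<\|\xi\|<3/2\}$, and $\operatorname{dist}(\xi,F)\leqslant C_0\theta$ for all $\xi$.*

(b) *If $\operatorname{dist}(\xi,\Gamma)\leqslant\gamma$, $\operatorname{dist}(\eta,F)\leqslant\theta$ and $\|\xi-\eta\|\leqslant\operatorname{dist}(\xi,F)+3\theta$, then $|(Y(\xi),\eta)|\geqslant\theta$.*

The third lemma brings a supporting function to a standard form near finitely many directions.

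**Lemma 3.** *Let $\mathcal K$ be of class $C^2_+$ and let $Z\subset\mathcal S_1$ be finite. There exist $a,b,C>0$ such that for every sufficiently small $\rho>0$ there is a positively homogeneous function $f\in C^2(\mathbb R^n\setminus\{0\})$ with $|f-s(\cdot,\mathcal K)|\leqslant C\rho^2$ on $\mathcal S_1$ and*
$$2a\leqslant(f''(p)e,e)\leqslant2b,\qquad p,e\in\mathcal S_1,\ e\perp p, \tag{3}$$
$$f(z+v)=(z+v,\mathcal K(z))+\tfrac12\|v\|^2,\qquad z\in Z,\ v\perp z,\ \|v\|\leqslant2\rho. \tag{4}$$

### 1.2. Assumptions on the Matrix $A$

For a real eigenvalue $\lambda$ of $A$, let $m(\lambda)$ be the number of eigenvalues with real part $\lambda$, counted with algebraic multiplicity. We use three increasingly strong assumptions.

(A1) Every real eigenvalue has exactly one Jordan block.

(A2) Assumption (A1) holds, and $m(\lambda)\leqslant2$ for every real eigenvalue $\lambda$.

(A3) $m(\lambda)=1$ for every real eigenvalue $\lambda$.

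Nonreal eigenvalues come in conjugate pairs. So (A2) says that each real eigenvalue has a single block, of size one or two, and is not the real part of a nonreal eigenvalue. The matrices satisfying (A3) form an open dense set, which contains all matrices without real eigenvalues.

### 1.3. Structure of the Paper

Sections 2–4 treat problems (Q1)–(Q3), and Section 4 also gives an application to the gradient projection method. Section 5 contains examples. The lemmas and theorems are proved in the Appendix.

## 2. PROBLEM (Q1)

**Theorem 1.** *Let $\mathcal U$ be a polytope with at least two vertices, and let $t>0$.*

(i) *If* (A1) *fails, then $\mathcal R(t)(p)$ contains a nondegenerate segment for some $p\in\mathcal S_1$.*

(ii) *If* (A2) *fails, then $\mathcal R(t)\notin H^\alpha$ for every $\alpha>1/2$.*

The reason for (ii) is geometric. Some real eigenvector of $B$ is accompanied by a family of periodic or homoclinic trajectories of the adjoint flow on the sphere. As these trajectories grow, one of them touches the boundary of a normal cone of $\mathcal U$ from inside. A perturbation of size $\varepsilon$ then changes the extremal control on an interval of length at least $c\sqrt\varepsilon$.

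## 3. PROBLEM (Q2)

Assumptions: (A1) or (A2).

**Theorem 2.** *Put $k=1$ if* (A2) *holds, and $k=2$ if only* (A1) *holds. For every nonempty convex compact set $\mathcal K$ and every $\varepsilon>0$ there is a finite set $V$ of order $k$ such that $\mathcal U=\operatorname{co}V$ has nonempty interior and $h(\mathcal U,\mathcal K)<\varepsilon$. In particular, $\mathcal R_{\mathcal U}(t)\in H^{1/k}$ for all $t>0$.*

Together, Theorems 1 and 2 give the classification.

**Corollary 1.** *For every $t>0$, the largest $\alpha$ such that $\mathcal R_{\mathcal U}(t)\in H^\alpha$ for some polytope $\mathcal U$ with at least two vertices is as follows.*

| Matrix $A$ | Best exponent |
|---|---|
| (A2) holds | $1$ (strong convexity) |
| (A1) holds, (A2) fails | $1/2$ |
| (A1) fails | none (no strict convexity) |

Let us describe the construction. The normalized adjoint vector $e^{Bs}p/\|e^{Bs}p\|$ moves along the field
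$$X(p)=Bp-(Bp,p)p,\qquad p\in\mathcal S_1.$$
The set $Z$ of zeros of $X$ consists of the unit real eigenvectors of $B$, and it is finite under (A1). Away from $Z$, the vertices are supporting elements of a smooth body on a perturbed grid. Each $z\in Z$ receives one additional vertex, whose normal cone is almost circular, with angular radius about $\rho$. Where $X$ has an unwanted tangency to this cone, we remove a thin band from the grid by Lemma 2.

To check the hypothesis of Lemma 2, let $z\in Z$ and $Bz=\lambda z$, and introduce the chart
$$\pi_z(\xi)=\frac{z+\rho\xi}{\|z+\rho\xi\|},\qquad\xi\in z^\perp.$$
For small $|s|$ we have $e^{Bs}(z+\rho\xi)=\psi(s)(z+\rho\xi(s))$, where $\psi>0$ and $\xi(s)\in z^\perp$ moves along the field
$$Y(\xi)=B\xi-\lambda\xi-(z,B\xi)(z+\rho\xi). \tag{5}$$
With $\Phi(\xi)=(Y(\xi),\xi)$, put
$$\Gamma_1=\{\xi:\|\xi\|=1,\ \Phi(\xi)=0\},\qquad\Gamma_2=\{\xi\in\Gamma_1:(Y'(\xi)Y(\xi),\xi)=0\}.$$

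**Lemma 4.** *Let $k$ be as in Theorem 2. After a suitable linear change of variables, $(\Phi',Y)>0$ on $\Gamma_k$ for all $z\in Z$ and all sufficiently small $\rho$. Under* (A3), *the fields* (5) *in these variables are invertible linear maps independent of $\rho$.*

## 4. PROBLEM (Q3)

Assumption: (A3).

Theorem 2 gives no bound on the radius of strong convexity, and the number of switchings grows as the polytope is refined. Under (A3), the contributions of all switchings still have a bounded sum.

**Theorem 3.** *Suppose that* (A3) *holds, $\mathcal K$ is of class $C^2_+$ and $T>0$. There exist $C,R>0$ such that for every sufficiently large $N$ there is a polytope $\mathcal U_N\subset\mathcal K$ with at most $N$ vertices for which*
$$h(\mathcal U_N,\mathcal K)\leqslant CN^{-2/(n-1)} \tag{6}$$
*and $\mathcal R_{\mathcal U_N}(t)$ is strongly convex with radius $R$ for all $t\in[0,T]$.*

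The order in (6) is optimal even without any condition on the reachable set [10].

We apply this to the distance problem (P1) of [1]. In the setting of Theorem 3, let $0\in\operatorname{int}\mathcal K$ and $t\in[0,T]$, and let $\mathcal M_0$ be strongly convex with radius $R_0$. Put
$$\mathcal N=\mathcal R_{\mathcal K}(t)+(-\mathcal M_0),\qquad L=\max_{x\in\mathcal N}\|x\|,\qquad J=\min_{p\in\mathcal S_1}s(p,\mathcal N).$$
Define $\mathcal N_N,L_N,J_N$ in the same way with $\mathcal U_N$ in place of $\mathcal K$, and let $f_N=s(\cdot,\mathcal N_N)$.

**Corollary 2.** *Suppose that $J<0$, $p_1\in\mathcal S_1$, $s(p_1,\mathcal N)\leqslant0$ and $0<\tau<\frac12\min\{1/(R+R_0),1/L\}$. For all sufficiently large $N$, the iterations*
$$p_{i+1}=\frac{p_i-\tau f_N'(p_i)}{\|p_i-\tau f_N'(p_i)\|}$$
*satisfy*
$$f_N(p_{i+1})-J_N\leqslant\Big(1-\frac{\tau|J|}{2L\tau+2}\Big)\big(f_N(p_i)-J_N\big).$$
*Moreover, $0\leqslant J-J_N\leqslant CN^{-2/(n-1)}$.*

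Indeed, $\mathcal N_N$ is strongly convex with radius $R+R_0$ and lies in $\mathcal N$. Hence $f_N(p_1)\leqslant0$, $J_N\leqslant J$ and $L_N\leqslant L$. By [1, Theorem 2], the error contracts with the factor $1-\tau|J_N|/(2L_N\tau+2)$, which does not exceed the stated one. The last estimate follows from (2) and (6). Thus one starting point, one step-size and one linear rate serve all the polytopes $\mathcal U_N$.

**Remark 1.** Theorem 3 does not cover matrices that satisfy (A2) and have a real Jordan block of size two. For these we prove density, but not a uniform radius.

## 5. EXAMPLES

### 5.1. Example 1. Boxes and Zonotopes

Let $\mathcal U=[-v,v]+\mathcal U_0$, where $v\neq0$ and $\mathcal U_0$ is convex and compact. Suppose that $\mathcal R(t)\in H^\alpha$, and take a unit vector $p$ orthogonal to $v,Av,\dots,A^{n-2}v$. The numbers
$$(e^{Bs}(p\pm\varepsilon v),v)=O(s^{n-1})\pm\varepsilon(v,e^{As}v)$$
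have opposite signs for $0\leqslant s\leqslant c\varepsilon^{1/(n-1)}$. By (2) and the monotonicity of supporting elements,
$$\big(v,\ \mathcal R(t)(p+\varepsilon v)-\mathcal R(t)(p-\varepsilon v)\big)\geqslant c\varepsilon^{1/(n-1)}$$
for small $\varepsilon>0$. Hence $\alpha\leqslant1/(n-1)$, whatever the matrix $A$.

### 5.2. Example 2. Distinct Real Eigenvalues

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i$, and let $V=\{\pm e_1,\dots,\pm e_n\}$. In a tie we have $u=\pm e_i$ and $w=\pm e_j$ with $i\neq j$, and
$$g'_{puw}(0)=(\lambda_i-\lambda_j)\max_l|p_l|\neq0.$$
By Lemma 1, the cross-polytope gives strongly convex reachable sets. This applies to the $12\times12$ matrix of [1, Example 2], for which no box gives an exponent above $1/11$.

### 5.3. Example 3. Obstructions

A single Jordan block of size $n\geqslant3$ has best exponent $1/2$. Thus the singularity found in [1] is caused by the matrix, and no polytope removes it. For $n\geqslant4$, Theorem 2 improves on every box.

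A nonzero skew-symmetric matrix in $\mathbb R^3$ also has best exponent $1/2$, whereas every invertible skew-symmetric matrix has best exponent $1$.

The diagonal matrix of [1, Example 5] has the eigenvalue $1$ twice, so no polytope gives it a strictly convex reachable set. All three cases of Corollary 1 therefore occur among the matrices used in [1].

## 6. CONCLUSION

The best Hölder exponent attainable with a polyhedral control set is $1$, $1/2$ or none, and the Jordan form of $A$ decides which. When it exists, it is attained by polytopes arbitrarily close to any given control set. Under (A3), a control set of class $C^2_+$ can be discretized at the optimal rate with a bounded radius of strong convexity of the reachable set on a fixed time interval.

## APPENDIX

### A.1. PROOF OF LEMMA 1

Fix $p\in\mathcal S_1$. Call $s\in[0,t]$ a *tie time* if $V(e^{Bs}p)$ has more than one point. Each tie time is a zero of one of finitely many analytic functions $g_{puw}\not\equiv0$, so there are finitely many of them. At other times the maximizer $u_p(s)\in V(e^{Bs}p)$ is unique. By (2), $\mathcal R(t)(p)$ is a single point.

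Put $E=e^{\|A\|t}$. For $q\in\mathcal S_1$ and $u\neq w$, let $I_{uw}=\{s:u_p(s)=u,\ u_q(s)=w\}$. Since $g_{quw}\leqslant0\leqslant g_{puw}$ on $I_{uw}$, we have
$$\begin{gathered}\|\mathcal R(t)(p)-\mathcal R(t)(q)\|\leqslant E\sum_{u\neq w}\|u-w\|\operatorname{mes}I_{uw},\\ 0\leqslant g_{puw}(s)\leqslant E\|u-w\|\,\|p-q\|,\qquad s\in I_{uw}.\end{gathered} \tag{A.1}$$

By compactness and the definition of order, there is $\kappa>0$ with the following property. For all $p\in\mathcal S_1$, $s\in[0,t]$ and $u\neq w$, the conditions $u\in V(e^{Bs}p)$ and $g_{puw}(s)\leqslant\kappa$ imply $\max_{1\leqslant j\leqslant k}|g^{(j)}_{puw}(s)|\geqslant2\kappa$. Split $[0,t]$, independently of $p$, into finitely many intervals on which all these derivatives oscillate by at most $\kappa$. If $\|p-q\|$ is small, then on each interval meeting $I_{uw}$ the function $g=g_{puw}$ satisfies $|g^{(j)}|\geqslant\kappa$ for one $j\in\{1,\dots,k\}$.

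On such an interval, the set $\{|g|\leqslant\varepsilon\}$ has measure at most $2\varepsilon/\kappa$ if $j=1$, and at most $6\sqrt{\varepsilon/\kappa}$ if $j=2$. For the second bound, note that $\{|g'|\leqslant\sqrt{\varepsilon\kappa}\}$ is an interval of length at most $2\sqrt{\varepsilon/\kappa}$, and apply the first bound on either side of it. Now (A.1) gives (1) with $\alpha=1/k$ for close $p,q$, and hence, by boundedness, for all $p,q$. $\square$

### A.2. PROOF OF LEMMA 2

If $\Gamma=\emptyset$, take $F=\mathbb R^{n-1}$. Otherwise choose $\gamma\in(0,1/4)$ and $\beta\in(0,1)$ so that
$$\|\Phi'\|\geqslant\beta,\qquad(\Phi',Y)\geqslant\beta\|\Phi'\|^2$$
in the closed $2\gamma$-neighbourhood of $\Gamma$. Let $r=M\theta$, where $M\geqslant1$ will be fixed below, and put
$$F=\{\xi:\operatorname{dist}(\xi,\Gamma)\geqslant2\gamma\}\cup\{\xi:|\Phi(\xi)|\geqslant r\}.$$
We take $\theta$ small depending on $M$. The constants in the $O$-terms and the constants $C_1,C_2$ do not depend on $M$.

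(a) Let $\operatorname{dist}(\xi,\Gamma)\leqslant2\gamma$, $\nu=\Phi'(\xi)$ and $\tau=\max\{r-|\Phi(\xi)|,0\}$. Move from $\xi$ by the distance $(\tau+\theta)/\|\nu\|$ in the direction $\pm\nu$ in which $|\Phi|$ increases. At the new point $|\Phi|\geqslant r+\theta-O(r^2)\geqslant r$. Thus
$$\|\nu\|\operatorname{dist}(\xi,F)\leqslant\tau+\theta, \tag{A.2}$$
and (a) holds with $C_0=(M+1)/\beta$.

(b) We have $\|\xi-\eta\|=O(r)$. The point of $F$ nearest to $\eta$ is at distance less than $2\gamma$ from $\Gamma$, so $|\Phi|\geqslant r$ there. Let $\sigma$ be the sign of $\Phi$ at that point, and put $\varphi=\sigma\Phi(\xi)$ and $d=\sigma(\eta-\xi)$. Taylor's formula and (A.2) give
$$\varphi+(\nu,d)\geqslant r-\varepsilon,\qquad\|\nu\|\,\|d\|\leqslant\tau+\varepsilon,\qquad\varepsilon=C_1\theta.$$
It follows that $\varphi\geqslant r-\tau-2\varepsilon$. If $\tau>0$, it also follows that $(\nu,d)\geqslant\tau-\varepsilon$. Hence, for $M\geqslant C_1$,
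$$\|\nu\|^2\Big\|d-\frac{\tau\nu}{\|\nu\|^2}\Big\|^2\leqslant(\tau+\varepsilon)^2-2\tau(\tau-\varepsilon)+\tau^2=4\tau\varepsilon+\varepsilon^2\leqslant5r\varepsilon.$$
Therefore
$$\begin{aligned}\sigma(Y(\xi),\eta)=\varphi+(Y(\xi),d)&\geqslant r-\tau-2\varepsilon+\beta\tau-C_2\sqrt{r\varepsilon}\\&\geqslant\big(\beta M-2C_1-C_2\sqrt{C_1M}\big)\theta.\end{aligned}$$
Fix $M\geqslant C_1$ so large that the last bracket is at least $1$. $\square$

### A.3. PROOF OF LEMMA 3

A positively homogeneous function satisfies $f''(p)p=0$ and $f''(\tau p)=f''(p)/\tau$ for $\tau>0$. So, in the directions $z+v$ with $v\perp z$ and $\|v\|\leqslant1$, bounds of the form (3) are equivalent to two-sided positive bounds for the Hessian of $v\mapsto f(z+v)$.

For $z\in Z$ put
$$\varphi(v)=s(z+v,\mathcal K)-(z+v,\mathcal K(z)),\qquad\Delta(v)=\tfrac12\|v\|^2-\varphi(v).$$
Then $\Delta=O(\|v\|^2)$ and $\Delta'=O(\|v\|)$. Take a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\varepsilon<1$ put $\chi(v)=\chi_0\big(\varepsilon\ln\frac{\|v\|}{2\rho}\big)$ and $\chi(0)=1$. Since $\|v\|\,\|\chi'\|+\|v\|^2\|\chi''\|=O(\varepsilon)$, we get
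$$(\varphi+\chi\Delta)''=(1-\chi)\varphi''+\chi I+O(\varepsilon)$$
uniformly in $\rho$ and $\|v\|\leqslant1$. Fix $\varepsilon$ so small that this matrix is uniformly positive definite.

Set $f(z+v)=s(z+v,\mathcal K)+\chi(v)\Delta(v)$ near each $z\in Z$, extend by homogeneity, and put $f=s(\cdot,\mathcal K)$ elsewhere. The corrections are supported in $\|v\|\leqslant2\rho e^{1/\varepsilon}$. For small $\rho$ they have disjoint supports and size $O(\rho^2)$. $\square$

### A.4. PROOF OF THEOREM 1

Suppose that $\mathcal R(t)(p)$ is a single point for every $p\neq0$, and let $z$ be a real eigenvector of $B$. By (2), $\mathcal R(t)(z)=\int_0^te^{As}\mathcal U(z)\,ds$. For $v\neq0$ we have $\int_0^\tau e^{As}v\,ds\neq0$ for small $\tau>0$. Hence $\mathcal U(z)$ is a single vertex.

(i) If (A1) fails, some great circle consists of eigenvectors of $B$. On this circle the vertex $\mathcal U(z)$ is locally constant, and hence constant. Then $\mathcal U(z)=\mathcal U(-z)$, so $(z,\cdot)$ is constant on $\mathcal U$. Thus $\mathcal U=\mathcal U(z)$ is a point, a contradiction.

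(ii) We may keep the supposition above, since otherwise there is nothing to prove. Then (A1) holds and $m(\lambda)\geqslant3$ for some real eigenvalue $\lambda$. Let $Bz=\lambda z$, $z\neq0$, and $\mathcal U(z)=\{u_0\}$.

Either $B$ has an eigenvalue $\lambda+i\omega$ with $\omega\neq0$, or $z$ begins a Jordan chain of length three. Accordingly, there is a trajectory $y(s)=e^{(B-\lambda I)s}y(0)$, never parallel to $z$, which is either periodic or a quadratic polynomial with leading term $s^2z/2$. For each vertex $u\neq u_0$ we have $(z,u_0-u)>0$. In both cases the function
$$\varphi_u(s)=\frac{(y(s),u_0-u)}{(z,u_0-u)}$$
attains its minimum on $\mathbb R$. Let $\varphi_*$ be the least of these minima. After a time shift of $y$, we have $\varphi_*=\varphi_{u_1}(t/2)$ for some vertex $u_1$.

Put $p_\varepsilon=y(0)-(\varphi_*+\varepsilon)z\neq0$. Then
$$(e^{Bs}p_\varepsilon,u_0-u)=e^{\lambda s}(z,u_0-u)\,(\varphi_u(s)-\varphi_*-\varepsilon).$$
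For $\varepsilon=0$, the vertex $u_0$ is a maximizer at all times. On the other hand, $\varphi_{u_1}(s)-\varphi_*\leqslant C(s-t/2)^2$. So for small $\varepsilon>0$ it is not a maximizer on a subinterval of $[0,t]$ of length $c\sqrt\varepsilon$. Choosing a measurable vertex-valued maximizer $u_\varepsilon(s)$, we obtain
$$\big(z,\mathcal R(t)(p_0)-\mathcal R(t)(p_\varepsilon)\big)=\int_0^te^{\lambda s}(z,u_0-u_\varepsilon(s))\,ds\geqslant c\sqrt\varepsilon.$$
The normalizations of $p_0$ and $p_\varepsilon$ differ by $O(\varepsilon)$, so (1) fails for $\alpha>1/2$. $\square$

### A.5. PROOF OF LEMMA 4

We have $(\Phi',Y)=\|Y\|^2+(Y'Y,\xi)$, which equals $\|Y\|^2$ on $\Gamma_2$. For small $\rho$ and $\|\xi\|=1$, the point $\pi_z(\xi)$ is not in the finite set $Z$, so $Y(\xi)\neq0$. This proves the case $k=2$.

Assume (A2). Choose variables in which $B$ has the real Jordan form $B_d+B_s+\varepsilon B_n$. Here $B_d$ is the diagonal matrix of real parts of the eigenvalues, $B_s$ is skew-symmetric and commutes with $B_d$, and $B_n$ is nilpotent. By rescaling the basis, $\varepsilon>0$ can be made arbitrarily small.

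For a real eigenvalue $\lambda$, let $W$ be the coordinate subspace corresponding to all other Jordan blocks. Let $L$ be the restriction of $B-\lambda I$ to $W$, and put
$$Q(y)=\|Ly\|^2+(L^2y,y)=(Ly,(L+L^\top)y),\qquad y\in W.$$
For $\varepsilon=0$ we get $Q(y)=2\|(B_d-\lambda I)y\|^2$, which is positive definite by (A2). Fix $\varepsilon>0$ so that $Q(y)\geqslant c\|y\|^2$ for all real eigenvalues.

If the block of $\lambda$ has size one, then $z^\perp=W$, $Y(\xi)=L\xi$ and $(\Phi',Y)=Q(\xi)>0$ on the unit sphere. This also proves the assertion about (A3).

If the block has size two, write $\xi=\xi_1z_1+y$, where $z_1$ is the second coordinate vector of the block and $y\in W$. With $\kappa=\rho(z,Bz_1)=\pm\rho\varepsilon$, we have
$$Y(\xi)=Ly-\kappa\xi_1\xi,\qquad\Phi(\xi)=(Ly,y)-\kappa\xi_1\|\xi\|^2.$$
On $\Gamma_1$ we have $(Ly,y)=\kappa\xi_1$, which forces $y\neq0$. Differentiating $\Phi$ along $Y$ at such a point gives
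$$(\Phi',Y)=Q(y)-2\kappa\xi_1(Ly,y)+\kappa^2\xi_1^2=Q(y)-\kappa\xi_1(Ly,y)\geqslant(c-|\kappa|\,\|L\|)\|y\|^2.$$
This is positive for small $\rho$. $\square$

### A.6. PROOF OF THEOREM 2

We may assume that $\mathcal K$ is of class $C^2_+$ and that the variables are those of Lemma 4. Fix a small $\rho<1$ and take $f$ from Lemma 3. We require that the *caps* $\pi_z(\{\|\xi\|\leqslant2\})$, $z\in Z$, be disjoint and that
$$\|z+\rho\xi\|\leqslant2,\qquad\tfrac\rho2\|\xi-\eta\|\leqslant\|\pi_z(\xi)-\pi_z(\eta)\|\leqslant\rho\|\xi-\eta\|\qquad(\|\xi\|,\|\eta\|\leqslant2). \tag{A.3}$$
Then every unit vector within $\rho/4$ of $\pi_z(\{\|\xi\|\leqslant3/2\})$ lies in the cap of $z$. Call the sets $\pi_z(\{\|\xi\|<1/2\})$ *cores*, and choose $\mu>0$ so that $\|X\|\geqslant\mu\rho$ outside the cores.

The mesh size will be $\delta=\theta\rho$, with $\theta$ small. The constants below do not depend on $\theta$. Both these constants and the required smallness of $\theta$ depend on $\rho$ only through $\mu$ and the fields (5).

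*Step 1. Construction of $V$.* For each $z\in Z$, apply Lemma 2 to the field (5) with $\Gamma=\Gamma_k$. This gives sets $F_z\subset z^\perp$, with common constants $\gamma$ and $C_0$. Let $\Omega$ be the sphere with all cores and all sets $\pi_z(z^\perp\setminus F_z)$ removed.

If $1/2\leqslant\|\xi\|\leqslant3/2$, then by Lemma 2(a) a point $\zeta\in F_z$ nearest to $\xi$ lies in the same closed annulus, and so $\pi_z(\zeta)\in\Omega$. In particular, every unit vector outside the cores is within $C_0\delta$ of $\Omega$.

Let $y_1,y_2,\dots$ be a maximal subset of $\Omega$ with pairwise distances at least $\delta$. Put
$$\Lambda=1+(C_0+2)\sqrt{b/a},\qquad m_0=(4\Lambda+1)^n,\qquad e_i=X(y_i)/\|X(y_i)\|.$$
We successively choose $\tau_i\in[0,\delta/4]$ and define
$$x_i=\frac{y_i+\tau_ie_i}{\|y_i+\tau_ie_i\|},\qquad u_i=f'(x_i),$$
in such a way that
$$|(e_i,u_i-u_j)|\geqslant\frac{a\delta}{8m_0}\qquad\text{whenever }j<i\text{ and }\|y_i-y_j\|\leqslant2\Lambda\delta. \tag{A.4}$$
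To see that this is possible, note that (3) gives
$$\frac d{d\tau}(e_i,f'(y_i+\tau e_i))\geqslant2a(1+\tau^2)^{-3/2}\geqslant a.$$
So the available values of $(e_i,u_i)$ fill a closed interval of length at least $a\delta/4$. By a volume comparison, (A.4) involves at most $m_0$ indices $j$. Each excludes an open interval of length $a\delta/(4m_0)$, and these intervals cannot cover the available one.

Note that $\|x_i-y_i\|\leqslant\delta/4$. Define
$$w_z=f'(z)+\tfrac12\rho^2z,\qquad V=\{u_i\}\cup\{w_z:z\in Z\}.$$

*Step 2. Location of the maximizers.* Put $D(p,u)=f(p)-(p,u)$, so that $V(p)$ is the set of minimizers of $D(p,\cdot)$ on $V$. By (3), the homogeneous functions $f-2a\|\cdot\|$ and $2b\|\cdot\|-f$ are convex. Hence
$$a\|p-x\|^2\leqslant D(p,f'(x))\leqslant b\|p-x\|^2,\qquad p,x\in\mathcal S_1. \tag{A.5}$$
For $\|\xi\|,\|\eta\|\leqslant2$, formula (4) and Euler's identity give $f'(\pi_z(\eta))=f'(z)+\rho\eta-\frac12\rho^2\|\eta\|^2z$. Therefore
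$$D(z+\rho\xi,f'(\pi_z(\eta)))=\tfrac12\rho^2\|\xi-\eta\|^2,\qquad D(z+\rho\xi,w_z)=\tfrac12\rho^2(\|\xi\|^2-1). \tag{A.6}$$

If $p\in\mathcal S_1$ is not in $\pi_z(\{\|\xi\|\leqslant3/2\})$, then
$$D(p,w_z)\geqslant\tfrac12D(p,f'(z))\geqslant a\rho^2/4. \tag{A.7}$$
The first inequality is clear when $(p,z)\leqslant0$. Otherwise $p=\pi_z(\xi)$ with $\|\xi\|>3/2$, and it follows because $D(z+\rho\xi,f'(z))\geqslant9\rho^2/8$ by (A.6) and convexity. The second inequality follows from (A.5) and $\|p-z\|\geqslant3\rho/4$.

If $p$ lies in the core of $z$, then $w_z$ is the only point of $V$ with $D(p,\cdot)<0$. So there are no ties in the cores.

If $p$ lies outside the cores, some $x_i$ is within $(C_0+2)\delta$ of $p$. For small $\theta$,
$$\min_VD(p,\cdot)\leqslant b(C_0+2)^2\delta^2<a\rho^2/4.$$
Together with (A.5) and (A.7), this shows that for all $p\in\mathcal S_1$
$$\begin{aligned}u_i\in V(p)\ &\Longrightarrow\ \|p-x_i\|\leqslant\Lambda\delta,\quad\|p-y_i\|\leqslant\Lambda\delta,\\ w_z\in V(p)\ &\Longrightarrow\ p=\pi_z(\xi),\quad\|\xi\|\leqslant3/2.\end{aligned} \tag{A.8}$$
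In particular, two different points $w_z$ never tie.

Also, $f(p)-s(p,\mathcal U)=\min_VD(p,\cdot)$ lies in $[-\rho^2/2,\,a\rho^2/4]$. By Lemma 3,
$$h(\mathcal U,\mathcal K)\leqslant C\rho^2, \tag{A.9}$$
with $C$ independent of both $\rho$ and $\theta$.

*Step 3. Ties $(p,u_i,u_j)$, $j<i$.* By (A.8), inequality (A.4) applies, and by (3) we have $\|u_i-u_j\|\leqslant C\delta$. Since $(p,u_i-u_j)=0$, the derivative of the switching function at zero equals $(X(p),u_i-u_j)$. Moreover, $\|X(p)-X(y_i)\|\leqslant C\delta$ and $\|X(p)\|\geqslant\mu\delta/\theta$. For small $\theta$,
$$|(X(p),u_i-u_j)|\geqslant\frac{a\delta}{8m_0}\|X(p)\|-C\delta^2\geqslant\frac{a\delta}{16m_0}\|X(p)\|>0. \tag{A.10}$$

*Step 4. Ties $(p,u_i,w_z)$.* For small $\theta$, (A.3) and (A.8) give $p=\pi_z(\xi)$ and $x_i=\pi_z(\eta)$ with $\|\xi-\eta\|\leqslant2\Lambda\theta$. By (A.6), $\|\xi\|^2=1+\|\xi-\eta\|^2$. Since $y_i\in\Omega$, we have $\operatorname{dist}(\eta,F_z)\leqslant\theta$.

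Let $\zeta\in F_z$ be nearest to $\xi$. Since $\pi_z(\zeta)\in\Omega$, some $x_j=\pi_z(\eta_j)$ lies within $5\delta/4$ of it, so $\|\eta_j-\zeta\|\leqslant3\theta$. As $u_i\in V(p)$, formula (A.6) gives
$$\|\xi-\eta\|\leqslant\|\xi-\eta_j\|\leqslant\operatorname{dist}(\xi,F_z)+3\theta.$$

By (A.6) again, near $s=0$ the switching function has the form
$$(e^{Bs}p,u_i-w_z)=\frac{\rho^2\psi(s)}{\|z+\rho\xi\|}\,G(s),\qquad G(s)=(\xi(s),\eta)-\tfrac12(1+\|\eta\|^2).$$
Here $\psi(0)=1$, $G(0)=0$, $G'(0)=(Y(\xi),\eta)$ and $G''(0)=(Y'(\xi)Y(\xi),\eta)$.

If $\operatorname{dist}(\xi,\Gamma_k)\leqslant\gamma$, Lemma 2(b) gives $|G'(0)|\geqslant\theta$.

Otherwise, both $\xi$ and $\eta$ are within $C\theta$ of the unit vector $\hat\xi=\xi/\|\xi\|$, and $\operatorname{dist}(\hat\xi,\Gamma_k)\geqslant\gamma/2$. Such unit vectors form a compact set disjoint from $\Gamma_k$. On this set, $|\Phi(\hat\xi)|\geqslant c$ if $k=1$, and $|\Phi(\hat\xi)|+|(Y'(\hat\xi)Y(\hat\xi),\hat\xi)|\geqslant c$ if $k=2$. For small $\theta$ we get $|G'(0)|\geqslant\theta$ if $k=1$, and $|G'(0)|+|G''(0)|>0$ if $k=2$.

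Thus $V$ has order $k$. For $k=1$ we have also proved that in every tie of this type
$$|(X(p),u_i-w_z)|\geqslant\tfrac12\rho^2\theta=\tfrac12\rho\delta. \tag{A.11}$$
Choose first $\rho$ and then $\theta$ sufficiently small. By (A.9), $\mathcal U$ is as close to the body $\mathcal K$ as required, and in particular has nonempty interior. Lemma 1 completes the proof. $\square$

### A.7. PROOF OF THEOREM 3

Use the construction of Section A.6 with $k=1$. By Lemma 4, the fields (5) do not depend on $\rho$, and the zeros of $X$ are nondegenerate. Hence $\mu$ can also be chosen independently of $\rho$. We can therefore fix a single $\theta$ for all small $\rho$. From now on, constants may depend on $\theta$ and $T$, but not on $\rho$.

By Steps 2–4, in particular (A.10) and (A.11), every tie $(p,u,w)$ satisfies
$$\|u-w\|\leqslant C\delta,\qquad\|X(p)\|\geqslant c\delta,\qquad|(X(p),u-w)|\geqslant c\delta\|X(p)\|. \tag{A.12}$$
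For the ties of Step 4 we have used that $\|u_i-w_z\|\leqslant C\rho$ and $\|X(p)\|\leqslant C\rho$. Also, by (A.8) and the separation of the $y_i$, the union of the sets $V(q)$ over all unit vectors $q$ in any ball of radius $\delta$ has at most $C$ points.

Fix $t\leqslant T$ and $p\in\mathcal S_1$. Put $P(s)=e^{Bs}p/\|e^{Bs}p\|$ and $\sigma=\|X(p)\|$. Since $P'=X(P)$, we have $\|P''\|\leqslant C\|P'\|$. Gronwall's inequality gives
$$c\sigma\leqslant\|P'(s)\|\leqslant C\sigma,\qquad\|P''(s)\|\leqslant C\sigma,\qquad0\leqslant s\leqslant T.$$

Let $\mathcal T$ be the set of triples $(s,u,w)$ such that $s\in[0,t]$ and $(P(s),u,w)$ is a tie. We claim that
$$|\mathcal T|\leqslant C\sigma/\delta. \tag{A.13}$$
We may assume that $\mathcal T\neq\emptyset$, and then $\sigma\geqslant c\delta$ by (A.12). For $(s,u,w)\in\mathcal T$, the function $(P(\cdot),u-w)$ vanishes at $s$, and its derivative there has modulus at least $c\delta\sigma$. Its second derivative is bounded by $C\delta\sigma$ on $[0,T]$. So it has no other zero in $[0,T]$ within a distance $c$ of $s$.

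Split $[0,t]$ into at most $C\sigma/\delta$ intervals of length at most $c'\delta/\sigma$, with a small constant $c'$. On each of them $P$ moves by at most $\delta$, so only a bounded number of pairs $(u,w)$ can tie. Since $\delta/\sigma\leqslant C$, each pair ties there at most once. This proves (A.13).

Now let $q\to p$, with $\rho$ fixed. Outside any given neighbourhoods of the tie times, eventually $u_q=u_p$. In a small neighbourhood of a tie time $s$, both controls eventually take values in $V(P(s))$. The corresponding zeros are simple, and
$$|g'_{puw}(s)|=\|e^{Bs}p\|\,|(X(P(s)),u-w)|\geqslant c\delta\sigma.$$
Hence (A.1) gives
$$\limsup_{q\to p}\frac{\|\mathcal R(t)(q)-\mathcal R(t)(p)\|}{\|q-p\|}\leqslant C\sum_{(s,u,w)\in\mathcal T}\frac{\|u-w\|^2}{|g'_{puw}(s)|}.$$
Each term is at most $C\delta/\sigma$. By (A.13), the right-hand side is bounded by a constant independent of $p$, $t$ and $\rho$. Applying this pointwise bound along arcs of great circles gives (1) with $\alpha=1$ and a fixed $R$.

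Finally, $V$ has at most $C\rho^{1-n}$ points. Take $\rho=(C/N)^{1/(n-1)}$, so that (A.9) gives (6). A homothety with centre in $\operatorname{int}\mathcal K$ and ratio $1-O(\rho^2)<1$ moves the polytope into $\mathcal K$ and preserves (6), with a larger constant. It translates and contracts $\mathcal R(t)$, so the radius $R$ remains valid. $\square$

## REFERENCES

1. Balashov, M.V., Biglov, K.Z., and Tremba, A.A., On some problems with multivalued mappings, *Autom. Remote Control*, 2024, vol. 85, no. 5, pp. 491–511.
2. Frankowska, H. and Olech, C., R-convexity of the integral of set-valued functions, *Contributions to Analysis and Geometry*, Baltimore: Johns Hopkins Univ. Press, 1981, pp. 117–129.
3. Veliov, V.M., On the convexity of integrals of multivalued mappings: applications in control theory, *J. Optim. Theory Appl.*, 1987, vol. 54, no. 3, pp. 541–563.
4. Balashov, M.V., Strong convexity of reachable sets of linear systems, *Sb. Math.*, 2022, vol. 213, no. 5, pp. 604–623.
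5. Colombo, G. and Nguyen, K.T., On the minimum time function around the origin, arXiv:1110.0088.
6. Thurston, W., The theory of foliations of codimension greater than one, *Comment. Math. Helv.*, 1974, vol. 49, pp. 214–231.
7. Fokma, A., Thurston's jiggling, arXiv:2508.18759.
8. Conley, C. and Easton, R., Isolated invariant sets and isolating blocks, *Trans. Amer. Math. Soc.*, 1971, vol. 158, pp. 35–61.
9. Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge: Cambridge Univ. Press, 2014.
10. Gruber, P.M., Asymptotic estimates for best and stepwise approximation of convex bodies I, *Forum Math.*, 1993, vol. 5, pp. 281–297.
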